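# The Limits of Maximum Causal Entropy without Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

The principle of maximum causal entropy is solved by softened Bellman equations and yields a minimax predictor, provided that the modeled agent has perfect recall. This work determines how far that assumption can be relaxed. For finite and for linear-quadratic-Gaussian influence diagrams, we attach a scalar recursion to a given solution of the softened equations (a Gaussian solution, in the second case). If the recursion stays positive, the solution is the unique maximum causal entropy policy for its feature expectations. For any inputs that make the recursion turn negative, we construct a diagram where this conclusion is false. The minimax guarantee is more fragile: it can fail by an amount linear in the horizon even when the recursion stays positive. Finally, we compute the maximum causal entropy of Witsenhausen's control problem exactly in the limit of large dimension.

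## 1. Introduction

The principle of maximum causal entropy (MaxCausalEnt; Ziebart et al., 2010) is a standard foundation for statistical models of sequential decisions. Its solution is characterized by softened Bellman equations, minimizes worst-case log-loss, and is Gaussian in linear-quadratic problems. These results were established for influence diagrams with *perfect recall*, in which nothing relevant is forgotten.

Teams with private observations and controllers with limited memory violate this assumption. Their feasible distributions need not form a convex set, because an early decision can signal to a later one. For expected utility, known structural conditions make backward induction valid (Lauritzen & Nilsson, 2001; Koller & Milch, 2003) or linear controllers optimal (Ho & Chu, 1972). These conditions do not distinguish a slight loss of information from a severe one. Liu & Ihler (2012) obtain a convex variational problem at high temperature, but their objective also varies the distribution of the chance variables, which MaxCausalEnt holds fixed.

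This work gives a quantitative condition and examples showing that it cannot be weakened. Given a solution of the softened equations, a coefficient $\rho_t$ measures how much the information hidden from decision $t$ matters to that decision.

- **Optimality survives up to a sharp threshold.** In finite and linear-quadratic-Gaussian diagrams, the solution is globally optimal if $\sum_t\rho_t^2\le 1/2$. At any horizon, it also suffices that the squared coefficients of the decisions relying on any one decision sum to at most $1/4$. Both conditions follow from one recursion, and both constants are best possible.
- **The minimax guarantee does not survive to that threshold.** In finite diagrams, with coefficients measured by oscillation, the excess worst-case log-loss is at most $4\sum_t\rho_t$. It can reach $0.43\lfloor\sum_t\rho_t\rfloor$ for a policy that is the unique MaxCausalEnt solution.
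- **The threshold is attained with convex quadratic costs.** We solve the MaxCausalEnt version of Witsenhausen's (1968) problem in the large-dimension limit. In an explicit family of instances, a Gaussian solution stops being optimal exactly where the recursion changes sign.

## 2. Maximum Causal Entropy with Forgetting

We first formulate the problem and measure the effect of forgetting, and then establish the positive guarantees.

### 2.1. Preliminaries

Chance variables $S_1,\dots,S_{T+1}$, which may be hidden, alternate with decisions $A_1,\dots,A_T$. Each chance variable has a known distribution given everything before it. Decision $t$ sees only a function $O_t$ of the history $\mathbf H_t=(S_{1:t},A_{1:t-1})$. It draws $A_t\sim\pi_t(\cdot|O_t)$ using fresh randomness.

MaxCausalEnt maximizes $\mathcal H(\pi)=\sum_tH(A_t|O_t)$ subject to a prescribed expectation of a feature vector $F$ of all the variables. Its Lagrangian is

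$$\mathcal L(\pi)=\mathcal H(\pi)+E_\pi[\theta^\top F].$$

Logarithms are natural. Define

$$Q_t(h,a)=E_\pi\Big[\theta^\top F-\sum_{\tau>t}\log\pi_\tau(A_\tau|O_\tau)\,\Big|\,\mathbf H_t=h,\ A_t=a\Big].$$

We call $\pi$ *self-consistent* if, for every $t$,

$$\pi_t(a|o)\propto\exp E_\pi[Q_t(\mathbf H_t,a)\mid O_t=o].\tag{1}$$

This is Equation 6 of Ziebart et al. (2010), with observations in place of states. It says that each rule maximizes $\mathcal L$ when the others are held fixed.

We treat two classes of diagrams. In a *finite* diagram, all variables have finite range. In a *linear-quadratic-Gaussian* (LQG) diagram, chance variables are affine in the past plus independent Gaussian noise, observations are linear, and features are quadratic.

In the LQG case, entropies are differential. The self-consistent policy is taken to be linear-Gaussian, meaning that it has affine means and constant covariances $\Lambda_t\succ0$. Competing policies are arbitrary, subject to finite second moments and finite causal entropy.

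### 2.2. Forgetting and Reliance

Fix a self-consistent $\pi$, and let $o$ denote the observation determined by $h$. Put

$$V_t(h)=E_{a\sim\pi_t(\cdot|o)}[Q_t(h,a)-\log\pi_t(a|o)],$$
$$G_t(h,a)=Q_t(h,a)-\log\pi_t(a|o)-V_t(h).$$

Thus $G_t$ is the advantage of an action as judged by someone who sees the whole history. For a competing policy $\pi'$, let

$$D_t=E_{\pi'}\,\mathrm{KL}\big(\pi'_t(\cdot|O_t)\,\|\,\pi_t(\cdot|O_t)\big).$$

The following is a softened form of the performance difference identity (Kakade & Langford, 2002).

**Lemma 1.** *For each $h$, $G_t(h,\cdot)$ has mean zero under $\pi_t(\cdot|o)$. For each $a$, $E_\pi[G_t(\mathbf H_t,a)|O_t]=0$. For every $\pi'$,*

$$E_{\pi'}\Big[\theta^\top F-\sum_t\log\pi_t(A_t|O_t)\Big]=\mathcal L(\pi)+\sum_tE_{\pi'}G_t,\tag{2}$$
$$\mathcal L(\pi')-\mathcal L(\pi)=\sum_t(E_{\pi'}G_t-D_t).\tag{3}$$

*Proof.* The first claim is the definition of $V_t$. By Equation 1, $E_\pi[G_t(\mathbf H_t,a)|O_t]$ does not depend on $a$. Its average over $a$ is zero, so it vanishes.

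Set $V_{T+1}=\theta^\top F$. The chance mechanisms do not depend on the policy, so $E_{\pi'}[V_{t+1}|\mathbf H_t,A_t]=Q_t$ and $E_{\pi'}V_1=\mathcal L(\pi)$. The sum of the $E_{\pi'}G_t$ therefore telescopes to give Equation 2. The left side of Equation 2 equals $\mathcal L(\pi')+\sum_tD_t$, which gives Equation 3. □

Let $g_t=G_t(\mathbf H_t,\cdot)$, a random function of the action. Let $\mu_o$ be its law under $\pi$ given $O_t=o$, and let $\nu_o=\pi_t(\cdot|o)$.

A number $\rho_t\ge0$ is a *forgetting coefficient* if, for all $o$ and all laws $\mu',\nu'$ with finite divergences,

$$E_{\mu'\otimes\nu'}[g(a)]\le2\rho_t\sqrt{\mathrm{KL}(\mu'\|\mu_o)\,\mathrm{KL}(\nu'\|\nu_o)}.\tag{4}$$

Standard transport inequalities (Bobkov & Götze, 1999) provide explicit coefficients.

**Lemma 2.** *Each of the following is a forgetting coefficient.*

*(a) In a finite diagram, the* oscillation coefficient

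$$\rho_t=\tfrac14\max\,|Q_t(h,a)-Q_t(h,a')-Q_t(h',a)+Q_t(h',a')|,$$

*where $a,a'$ range over actions and $h,h'$ over possible histories with the same observation.*

*(b) The product $\sigma_1\sigma_2$, if $G_t=\eta(\mathbf H_t)^\top e(O_t,A_t)$ and, given $O_t$ under $\pi$, the vectors $\eta$ and $e$ are centered and sub-Gaussian with variance proxies $\sigma_1^2$ and $\sigma_2^2$.*

*(c) In an LQG diagram, with $M_t=\partial^2Q_t/\partial a\,\partial h$,*

$$\rho_t=\big\|\Lambda_t^{1/2}M_t\,\mathrm{Cov}_\pi(\mathbf H_t|O_t)^{1/2}\big\|_{\rm op}.$$

*Proof.* (a) By Lemma 1, the left side of Equation 4 equals $\iint g(a)\,d(\mu'-\mu_o)\,d(\nu'-\nu_o)$. Let $\varepsilon_1,\varepsilon_2$ be the two total variation distances. Each signed measure is $\varepsilon_i$ times a difference of two probability measures. The cross-differences of $G_t$ and $Q_t$ agree, so

$$E_{\mu'\otimes\nu'}[g(a)]\le4\rho_t\varepsilon_1\varepsilon_2.\tag{5}$$

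Pinsker's inequality, $\varepsilon\le\sqrt{\mathrm{KL}/2}$, gives Equation 4.

(b) The Donsker–Varadhan inequality gives $w^\top E_{\mu'}\eta\le\mathrm{KL}(\mu'\|\mu_o)+\sigma_1^2|w|^2/2$ for every $w$ in the span of the vectors $e(o,a)$. Optimizing over multiples of $E_{\nu'}e$ bounds the left side of Equation 4 by $\sigma_1\sqrt{2\mathrm{KL}(\mu'\|\mu_o)}\,|E_{\nu'}e|$. The same argument gives $|E_{\nu'}e|\le\sigma_2\sqrt{2\mathrm{KL}(\nu'\|\nu_o)}$.

(c) Write $\tilde{\mathbf H}=\mathbf H_t-E_\pi[\mathbf H_t|O_t]$ and $e=\Lambda_t^{-1/2}(A_t-E_\pi[A_t|O_t])$. Then $G_t$ is a quadratic polynomial in the independent Gaussians $O_t,\tilde{\mathbf H},e$. It has mean zero in $\tilde{\mathbf H}$ and in $e$ separately, so only the terms containing both survive. Hence $G_t=e^\top\Lambda_t^{1/2}M_t\tilde{\mathbf H}$, and (b) applies. □

A set $N(t)\subseteq\{1,\dots,t-1\}$ is a *reliance set* if $g_t$ has conditional law $\mu_{O_t}$ under every policy that agrees with $\pi$ on $N(t)$. The full set always qualifies. The empty set qualifies when $O_t$ determines all earlier observations and actions, because the earlier rules then cancel from the posterior.

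Intermediate sets can be read from the diagram, as in the relevance test of Koller & Milch (2003). Give each earlier decision an extra parent that selects its rule. Keep the decisions whose extra parent is d-connected, given $O_t$, to the variables on which $g_t$ depends.

### 2.3. Global Optimality

Given coefficients and reliance sets, compute for $\tau=T,\dots,1$

$$c_\tau=1-\sum_{t:\ \tau\in N(t)}\frac{\rho_t^2}{c_t}.\tag{6}$$

The recursion *passes* if every $c_\tau$ is positive. It *fails at* $t_0$ if $c_{t_0}<0$ and $c_t>0$ for all $t>t_0$. We make no claim about the boundary case in which it reaches exactly zero.

**Theorem 1.** *Let $\pi$ be self-consistent in a finite or LQG diagram. If Equation 6 passes, then $\pi$ is the unique maximizer of $\mathcal L$, up to null sets. In particular, it is the unique MaxCausalEnt policy for the constraint $E[F]=E_\pi[F]$.*

*Proof.* Fix $\pi'$ and put $K_t=\sum_{\tau\in N(t)}D_\tau$. Let $\pi^\circ$ use $\pi$ on $N(t)$ and $\pi'$ elsewhere. By the chain rule, the divergence of the law of $\mathbf H_t$ under $\pi'$ from its law under $\pi^\circ$ is $K_t$.

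Let $\mu'_o$ be the conditional law of $g_t$ under $\pi'$. Under $\pi^\circ$ that law is $\mu_o$. Data processing and the chain rule give

$$E_{\pi'}\mathrm{KL}(\mu'_{O_t}\|\mu_{O_t})\le K_t.$$

Under $\pi'$, the action $A_t$ is independent of $\mathbf H_t$ given $O_t$. Equation 4 and the Cauchy–Schwarz inequality therefore yield

$$E_{\pi'}G_t\le2\rho_t\sqrt{K_tD_t}\le c_tD_t+\frac{\rho_t^2}{c_t}K_t.\tag{7}$$

By Equation 6, the right sides sum to $\sum_\tau(c_\tau+1-c_\tau)D_\tau=\sum_\tau D_\tau$. Equation 3 then gives $\mathcal L(\pi')\le\mathcal L(\pi)$.

If $\pi'$ induces a different distribution, take the first $t$ with $D_t>0$. Then $K_t=0$, so the second inequality in Equation 7 is strict. □

The proof has a simple interpretation. A later decision can profit from a signal only if earlier decisions depart from $\pi$ to send it, and Equation 3 charges them for the departure. The number $c_\tau$ is the fraction of this charge left after every later beneficiary has been accounted for.

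**Corollary 1.** *Either of the following implies the conclusion of Theorem 1:*

*(a) $\sum_t\rho_t^2\le1/2$;*

*(b) $\sum_{t:\,\tau\in N(t)}\rho_t^2\le1/4$ for every $\tau$.*

*Proof.* (a) With full reliance sets, Equation 6 becomes

$$c_T=1,\qquad c_{t-1}=c_t-\rho_t^2/c_t.\tag{8}$$

Thus $c_{t-1}^2\ge c_t^2-2\rho_t^2$. By induction, $c_t^2\ge1-2\sum_{\tau>t}\rho_\tau^2\ge2\rho_t^2$, and so $c_{t-1}\ge c_t/2>0$.

(b) Backward induction in Equation 6 gives $c_\tau\ge1/2$. □

### 2.4. Worst-Case Prediction

A *demonstrator* is any policy $\pi'$ with $E_{\pi'}F=E_\pi F$. A *predictor* assigns a distribution to each $A_t$ given $O_t$. The *excess loss* of $\pi$ is its worst-case expected log-loss over demonstrators, minus the smallest worst-case loss of any predictor. With perfect recall it is zero (Ziebart et al., 2010, Theorem 3).

**Theorem 2.** *In a finite diagram, a self-consistent policy with oscillation coefficients $\rho_t$ has excess loss at most $4\sum_t\rho_t$.*

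*Proof.* By Equation 2, its loss against a demonstrator $\pi'$ is $\mathcal H(\pi)+\sum_tE_{\pi'}G_t$. Equation 5 bounds each summand by $4\rho_t$. Every predictor loses at least $\mathcal H(\pi)$ against the demonstrator $\pi$. □

## 3. Applications

We now show that these guarantees are tight in three settings of increasing difficulty: a team that cannot communicate, diagnosis without a record of the tests performed, and linear-quadratic control without memory.

The first two use a common device. We take $\theta=1$ and the single feature $F=F_0+B$, where $B\in\{\pm1\}$ is an extra final decision that observes nothing. Its self-consistent rule has mean $\tanh1$, coefficient zero and an empty reliance set.

Suppose that perturbing the other rules raises $\mathcal L$ by $\kappa\delta^2+O(\delta^4)$, with $\kappa>0$, and changes $E[F_0]$ by $O(\delta^2)$. Shifting the mean of $B$ restores $E[F]$. This costs only $O(\delta^4)$ in $\mathcal L$, because $\tanh 1$ is a stationary point. For small $\delta$, the resulting policy has the original feature expectation and strictly greater causal entropy.

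We also use the fact that a sign with mean $u$ has entropy $\log2-u^2/2+O(u^4)$.

### 3.1. Teams without Communication

#### 3.1.1. Formulation

Agents choose signs $A_1,\dots,A_T$ without observing anything. Given weights with $\sum_\tau w_{t\tau}^2\le1$ for each $t$, let

$$F_0=\sum_t\rho_tA_t\sum_{\tau\in N(t)}w_{t\tau}A_\tau.$$

Then $\mathcal L$ is the mean-field objective of an Ising model.

Let $\pi$ make each $A_t$ uniform. The terms of $F_0$ belonging to later agents have conditional mean zero, so $\pi$ is self-consistent and $G_t=\rho_tA_t\sum_\tau w_{t\tau}A_\tau$. Hence $N(t)$ is a reliance set. By Hoeffding's lemma and Lemma 2(b), $\rho_t$ is a forgetting coefficient.

#### 3.1.2. Lower Bounds

**Theorem 3.** *For any sets $N(t)$ and numbers $\rho_t\ge0$ for which Equation 6 fails, there are weights for which $\pi$ is not the MaxCausalEnt policy for its own feature expectation.*

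*Proof.* Let the failure be at $t_0$. Set $u_t=0$ for $t<t_0$ and $u_{t_0}=1$. For $t>t_0$, set $u_t=\rho_tk_t/c_t$, where $k_t=(\sum_{\tau\in N(t)}u_\tau^2)^{1/2}$. Take $w_{t\tau}=u_\tau/k_t$, or zero when $k_t=0$.

Give $A_t$ mean $\delta u_t$. Up to $O(\delta^4)$, the change in $\mathcal L$ is $\delta^2$ times

$$\sum_{t>t_0}\rho_tu_tk_t-\frac12\sum_tu_t^2=\frac12\sum_{t>t_0}\Big(c_tu_t^2+\frac{\rho_t^2k_t^2}{c_t}\Big)-\frac12\sum_tu_t^2.$$

By Equation 6, $\sum_{t>t_0}\rho_t^2k_t^2/c_t=\sum_{\tau\ge t_0}(1-c_\tau)u_\tau^2$. The expression therefore equals $-c_{t_0}/2>0$. Adjusting $B$ completes the proof. □

Together, Theorems 1 and 3 show that arbitrary observations and nonlinear signaling cannot destroy optimality sooner than the worst mean-field model with the same coefficients and reliance sets.

**Corollary 2.** *Neither constant in Corollary 1 can be increased.*

*Proof.* Take $\rho_t=\rho$ for all $t$. For (b), let $N(t)=\{t-1\}$ for $t\ge2$, and let $\rho>1/2$. While $c_t>0$,

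$$c_{t-1}=1-\rho^2/c_t\le c_t-(2\rho-1),$$

so the recursion does not pass for large $T$.

For (a), suppose that Equation 8 passes. Then $c_t>\rho$ for $t\ge2$, and

$$c_t^2-c_{t-1}^2=2\rho^2-\rho^4/c_t^2\ge\rho^2.$$

Hence $c_t^2\ge(t-1)\rho^2$. Substituting this into the middle expression and summing over $t$ gives $1\ge\rho^2(2T-3-\log T)$. Passing thus requires $T\rho^2\le1/2+o(1)$.

In both cases, each $c_t$ is a nonzero rational function of $\rho$. For each $T$, the boundary case therefore occurs for only finitely many $\rho$, and Theorem 3 applies to the other values that do not pass. □

**Theorem 4.** *For any $\rho_2,\dots,\rho_T\in[0,1/2]$, there is a finite diagram with a self-consistent policy that has these oscillation coefficients and coefficient zero at all other decisions. This policy is the unique MaxCausalEnt solution, and its excess loss is at least $0.43\lfloor\sum_t\rho_t\rfloor$.*

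*Proof.* Let $\ell=\lfloor\sum_t\rho_t\rfloor$. Use $\ell$ copies of $B$ and the feature

$$F=\sum_{t=2}^T\rho_tA_{t-1}A_t+\sum_{i=1}^\ell B_i.$$

The policy $\pi$ with uniform $A_t$ and $E[B_i]=\tanh1$ has the stated coefficients. Corollary 1(b) shows that it is the unique MaxCausalEnt solution.

Consider the demonstrator with uniform $B_i$ and independent $A_t$ of mean $u\in[0,1]$, where $u^2\sum_t\rho_t=\ell\tanh1$. Against it, $\pi$ loses $T\log2+\ell\log(2\cosh1)$. The uniform predictor loses $(T+\ell)\log2$ against every demonstrator. The difference is $\ell\log\cosh1\ge0.43\ell$. □

Theorem 2 is thus tight up to a constant factor for coefficients at most $1/2$ whose sum is at least one. With $\rho_t=1/2$, the MaxCausalEnt predictor is worse than uniform guessing by an amount linear in the number of decisions.

### 3.2. Diagnosis without a Record of Tests

Theorem 3 uses sub-Gaussian coefficients, which allow rare histories to have a large effect. One might hope for a better threshold when all histories have a small effect. With full reliance sets, there is none.

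#### 3.2.1. Formulation

A hidden fault $Z\in\{\pm1\}$ is uniform. A mechanic tests side $A_t\in\{\pm1\}$ and obtains the outcome $Y_t=ZA_t$. The mechanic remembers the outcomes but not which sides were tested, so $O_t=Y_{1:t-1}$. Let $F_0=\sum_t\rho_tY_t$.

Under uniform testing, $O_t$ is independent of $Z$. Uniform testing is therefore self-consistent, with $G_t=\rho_tZA_t$ and oscillation coefficient $\rho_t$.

#### 3.2.2. Lower Bound

**Theorem 5.** *If Equation 8 passes, uniform testing is the unique MaxCausalEnt policy for its feature expectation. If Equation 8 fails, it is not a MaxCausalEnt policy.*

*Proof.* The first claim is Theorem 1. For the second, let the failure be at $t_0$. Give $A_t$ conditional mean $u_t$, where $u_t=0$ for $t<t_0$, $u_{t_0}=\delta$, and $u_t=\rho_tm_t/c_t$ for $t>t_0$. Here $m_t=E[Z|O_t]$ under the new policy, so $m_t=0$ for $t\le t_0$.

Bayes' rule gives

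$$E[Y_t|O_t]=m_tu_t,\qquad m_{t+1}=\frac{m_t+Y_tu_t}{1+Y_tm_tu_t}.$$

All $m_t$ and $u_t$ are $O(\delta)$. Writing $x_t=E[m_t^2]$, we obtain $x_{t+1}=x_t+E[u_t^2]+O(\delta^4)$.

Step $t$ changes $\mathcal L$ by $E[\rho_tm_tu_t-u_t^2/2]+O(\delta^4)$. For $t>t_0$, up to $O(\delta^4)$, this equals

$$\tfrac12E\big[(c_t-c_{t-1})m_t^2-(1-c_t)u_t^2\big]=\tfrac12\big[(1-c_{t-1})x_t-(1-c_t)x_{t+1}\big].$$

These terms telescope to $(1-c_{t_0})\delta^2/2$, and step $t_0$ contributes $-\delta^2/2$. The total is $-c_{t_0}\delta^2/2+O(\delta^4)$, which is positive for small $\delta$. Adjusting $B$ completes the proof. □

A solution of the softened equations can therefore be wrong even when every oscillation coefficient is $O(T^{-1/2})$.

### 3.3. Linear-Quadratic Control without Memory

Witsenhausen (1968) showed that forgetting can make nonlinear controllers optimal. For his expected-cost problem, Lu & Li (2026) identify the scalar parameters at which affine controllers are optimal. In large dimension, Grover & Sahai (2010) construct controllers from dirty-paper codes (Costa, 1983), and Choudhuri & Mitra (2012) give a matching converse. Grover et al. (2015) add a message that must be decoded. Mehmetoglu et al. (2014) use entropy to anneal the scalar problem and observe phase transitions numerically.

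Our construction builds on this coding approach. The new element is the exact exchange rate between the controller's entropy and the estimation error.

#### 3.3.1. Formulation

Let $S\sim\mathcal N(0,qI_n)$ and $Z\sim\mathcal N(0,I_n)$ be independent. The first decision observes $S$ and produces the state $X=S+A_1$. The second observes only $Y=X+Z$. For $p,d>0$, the constraints are

$$E|A_1|^2=np,\qquad E|X-A_2|^2=nd.$$

Replacing the equalities by upper bounds leaves the optimal value unchanged. Translating the actions by constant vectors, and shifting the argument of the second rule accordingly, raises either moment without changing any entropy.

Let $\Phi_n$ be the supremum of $e^{2\mathcal H(\pi)/n}/(2\pi e)^2$ over feasible policies, or zero if there are none. With perfect recall its value would be $pd$.

For $\sigma\ge0$ and $v>0$, put $y=1+\sigma^2+v$, $m=1-1/y$, and

$$\gamma=\begin{cases}m,&v\ge m,\\[2pt] v\,(1+\sigma/\sqrt y)^2/(1+v)^2,&v<m.\end{cases}$$

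Define

$$\Phi=\sup\Big\{vs\,\big(d-m+(1-s)\gamma\big)_+\ :\ (\sqrt q-\sigma)^2+v\le p,\ \ 0<s\le1\Big\}.\tag{9}$$

#### 3.3.2. Exact Solution

**Theorem 6.** *For all $p,q,d>0$, we have $\Phi_n\le\Phi$ for every $n$, and $\Phi_n\to\Phi$ as $n\to\infty$.*

Write $\langle U,U'\rangle=E[U^\top U']/n$, with norm $\|\cdot\|$. The proof uses four standard facts.

1. If $k$ random vectors in $\mathbb R^n$ have Gram matrix $\Gamma$, their joint entropy is at most $\frac n2\log((2\pi e)^k\det\Gamma)$.
2. For $Z\sim\mathcal N(0,I_n)$ independent of $(S,X)$, the conditional entropy power inequality gives $e^{2H(X+Z|S)/n}\ge e^{2H(X|S)/n}+2\pi e$.
3. Let $(W,Y)$ be a nondegenerate Gaussian pair. Draw $\lceil e^{n\kappa}\rceil$ codewords independently from $P_W^n$, and send a uniformly chosen one through $P_{Y|W}^n$. If $\kappa<I(W;Y)$, the expected decoding error tends to zero.
4. In the same experiment with $\kappa>I(W;Y)$, the expected total variation distance between the output law and $P_Y^n$ tends to zero.

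See El Gamal & Kim (2011) for the first three and Cuff (2013) for the fourth.

*Proof.* **Coordinates.** Take a feasible policy. Let $\bar S=\pm S/\sqrt q$, with the sign chosen so that $\sigma=\langle X,\bar S\rangle\ge0$. Put $V=X-\sigma\bar S$ and $v=\|V\|^2$. Then $(\sqrt q-\sigma)^2+v\le p$ and $\|Y\|^2=y$. Define $s$ by $H(X|S)=\frac n2\log(2\pi e\,vs)$. Fact 1 gives $0<s\le1$.

The vectors

$$R_1=\sqrt{\frac y{1+v}}\Big(\bar S-\frac\sigma yY\Big),\qquad R_2=\frac{V-vZ}{\sqrt{v(1+v)}}$$

are orthonormal and orthogonal to $Y$. Moreover,

$$X-mY=\alpha R_1+\beta R_2,\qquad\alpha=\frac{\sigma}{\sqrt{y(1+v)}},\quad\beta=\sqrt{\frac v{1+v}},\quad\alpha^2+\beta^2=m.$$

We will use

$$\sqrt\gamma=\max\{\alpha r_1+\beta r_2:\ r_1^2+r_2^2\le1,\ |r_1|\le\beta\}.\tag{10}$$

Indeed, $(\alpha,\beta)/\sqrt m$ is feasible exactly when $v\ge m$. Otherwise the maximum is at $(\beta,(1+v)^{-1/2})$. In particular, $\gamma\le m$.

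**Upper bound.** Let $\Delta=E[X|Y]-mY$ be the nonlinear part of the best estimate. By orthogonality,

$$\|X-E[X|Y]\|^2=m-\|\Delta\|^2.$$

We claim that $\|\Delta\|^2\le(1-s)\gamma$. Assume $\Delta\ne0$, and set $\hat\Delta=\Delta/\|\Delta\|$ and $r_i=\langle R_i,\hat\Delta\rangle$. Then $\|\Delta\|=\alpha r_1+\beta r_2$.

Since $H(Y)\le\frac n2\log(2\pi e\,y)$,

$$H(\bar S,X|Y)=H(\bar S)+H(X|S)+H(Z)-H(Y)\ge\tfrac n2\log\big((2\pi e)^2vs/y\big).$$

For fixed $Y$, the map $(\bar S,X)\mapsto(R_1,R_2)$ has Jacobian $\sqrt{y/v}$ per coordinate. Thus $H(R_1,R_2|Y)\ge\frac n2\log((2\pi e)^2s)$.

Subtracting the functions $r_i\hat\Delta$ of $Y$ preserves this conditional entropy and leaves the Gram matrix $I-rr^\top$. Fact 1 then gives

$$r_1^2+r_2^2\le1-s.$$

Similarly, Fact 2 gives

$$H(\bar S|Y)=H(\bar S)+H(Y|S)-H(Y)\ge\tfrac n2\log\big(2\pi e(1+vs)/y\big).$$

Applying Fact 1 to $R_1-r_1\hat\Delta$ yields $1-r_1^2\ge(1+vs)/(1+v)$, that is,

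$$r_1^2\le(1-s)\beta^2.$$

These two bounds and Equation 10 prove the claim.

Finally, $A_2$ is independent of $X$ given $Y$, so $\|A_2-E[X|Y]\|^2\le d-m+(1-s)\gamma$. Fact 1 now bounds $H(A_2|Y)$, and $\Phi_n\le\Phi$ follows.

**An auxiliary variable.** Assume $\Phi>0$. By continuity, it suffices to approach the value in Equation 9 at points where it is positive, $s<1$, and the constraint on $(\sigma,v)$ is strict. Choose a unit vector $r$ with $|r_1|<\beta$ that nearly attains Equation 10.

Consider the scalar model with independent centered Gaussians $\bar S,V,Z,\xi$ of variances $1,v,1,1$. Let $S=\sqrt q\,\bar S$, $X=\sigma\bar S+V$ and $Y=X+Z$.

Choose $\lambda$ so that $W_0=r_1R_1+r_2R_2+\lambda Y$ has no $Z$ term. Both $R_1$ and $Y$ depend on $(V,Z)$ only through $V+Z$, so the coefficient of $V$ in $W_0$ is $r_2/\beta$.

Set $W=\sqrt{1-s}\,W_0+\sqrt s\,\xi$. Then

$$\mathrm{Var}(W|S,X)=s,\qquad\mathrm{Var}(W|Y)=1,$$
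$$\mathrm{Var}(W|S)=s+(1-s)(1+v)r_2^2>1,$$
$$\mathrm{Var}(X|W,Y)=m-(1-s)(\alpha r_1+\beta r_2)^2.$$

Consequently $I(W;S)<I(W;Y)$, and

$$H(X|S,W)+I(W;Y)-I(W;S)=H(X|S)+H(W|S,X)-H(W|Y)=\tfrac12\log(2\pi e\,vs).\tag{11}$$

**The policy.** We use a likelihood encoder (Song et al., 2016). Fix $\kappa$ with $I(W;S)<\kappa<I(W;Y)$, and draw $M=\lceil e^{n\kappa}\rceil$ codewords $W_j$ from $P_W^n$.

Under an ideal law $\tilde P$, an index $J$ is uniform, and $(S,X,Y)$ is drawn coordinatewise from the scalar model given $W_J$. Under the actual law $P$, the first decision observes the true $S$ and draws $(J,X)$ from $\tilde P(\cdot|S)$. The two laws differ only in the marginal of $S$.

By Facts 3 and 4, the law of large numbers and a Gaussian tail bound, we can fix a sequence of codebooks such that:

- the total variation distance between $P$ and $\tilde P$ tends to zero;
- a decoder $\hat J(Y)$ has vanishing error under $\tilde P$, and hence under $P$;
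- $\frac1{nM}\sum_j|W_j|^2\to\mathrm{Var}(W)$ and $\max_j|W_j|^2=O(n)$.

Let $\hat X$ be the scalar model's linear estimate of $X$, applied coordinatewise to $(W_J,Y)$. Under $\tilde P$, the third property gives

$$\|A_1\|^2\to(\sqrt q-\sigma)^2+v<p,\qquad\|X-\hat X\|^2\to\mathrm{Var}(X|W,Y).$$

Under both laws, $X$ is linear in $(S,W_J)$ plus Gaussian noise, so all the vectors involved have fourth moments $O(n^2)$. By Cauchy–Schwarz, the same limits hold under $P$, with $\hat J$ replacing $J$ in $\hat X$.

The second decision outputs this estimate plus independent Gaussian noise of variance slightly below $d-\mathrm{Var}(X|W,Y)$. Both moment bounds then hold for large $n$.

It remains to bound the entropy of the first decision,

$$H_P(X|S)=H_P(X|S,J)+H_P(J|S)-H_P(J|S,X).$$

The first term is $n$ times the scalar $H(X|S,W)$. The last is at most $H_P(J|Y)=o(n)$, by data processing and Fano's inequality.

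For the middle term, the two laws share the posterior of $J$ given $S$, whose entropy lies in $[0,\log M]$. Hence $H_P(J|S)=H_{\tilde P}(J|S)+o(n)$. Also,

$$I_{\tilde P}(J;S)\le\frac1M\sum_j\mathrm{KL}(\tilde P_{S|J=j}\|P_S)=nI(W;S)+o(n),$$

because each divergence is affine in $|W_j|^2$. The middle term is therefore at least $n(\kappa-I(W;S))-o(n)$.

Letting $\kappa$ approach $I(W;Y)$ and using Equation 11 gives $\liminf_n\Phi_n\ge\Phi$. □

The parameter $s$ is the fraction of its entropy power that the first decision keeps. Giving up the rest lowers the estimation error by exactly $(1-s)\gamma$ in the limit.

**Corollary 3.**

*(a) If $d\ge2$, a linear-Gaussian policy is a MaxCausalEnt solution for all $p,q,n$.*

*(b) If $0<d<2$ and $p\ge1$, then for sufficiently large $q$ and $n$, no linear-Gaussian policy comes within $\epsilon n$ of the maximum causal entropy, where $\epsilon>0$ depends only on $d$.*

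*(c) For each $0<\rho<3$, there is an instance with a self-consistent Gaussian policy for which $c_1=1-\rho^2$. If $\rho<1$, it is the unique MaxCausalEnt solution in every dimension. If $\rho>1$, it is suboptimal in all sufficiently large dimensions.*

*Proof.* (a) Since $\gamma\le m<1$, the objective in Equation 9 increases in $s$. Its maximum at $s=1$ is attained by $X\sim\mathcal N(\sigma S/\sqrt q,vI)$ and $A_2\sim\mathcal N(mY,(d-m)I)$, translated if necessary.

(b) Taking $\sigma=\sqrt q$, $v=p$ and $s=d/2$ gives $\Phi\ge pd^2/4$.

For a linear-Gaussian policy, let $\lambda_i$ be the eigenvalues of $\mathrm{Cov}(X)$. Each eigendirection with $\lambda_i<q/4$ contributes at least $q/4$ to $E|A_1|^2$, so there are at most $4np/q$ of them. The estimation error per coordinate is therefore

$$1-\frac1n\sum_i\frac1{1+\lambda_i}\ge1-\frac{4(p+1)}q.$$

On the scale of $\Phi_n$, such a policy achieves at most $p\,(d-1+4(p+1)/q)_+$. Since $d^2/4>(d-1)_+$, Theorem 6 gives the claim.

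(c) Let $\theta^\top F=-\theta_1|A_1|^2-\theta_2|X-A_2|^2$, with

$$\theta_2=\frac{2\rho^2}3,\qquad\theta_1=\frac12-\frac{\theta_2}{16},\qquad q=\frac1{2\theta_1^2}.$$

Consider $X\sim\mathcal N(2\theta_1S,I)$ and $A_2\sim\mathcal N(3Y/4,\Lambda I)$, where $\Lambda=1/(2\theta_2)$. Let $p$ and $d$ be the moments of this policy. Here $\sigma^2=2$, $v=1$, $\gamma=m=3/4$ and $d=m+\Lambda$.

Up to terms that do not depend on the action,

$$Q_1=-\theta_1|X-S|^2-\theta_2|X|^2/16,\qquad E[Q_2|Y]=-\theta_2|A_2-3Y/4|^2.$$

The policy is therefore self-consistent. Lemma 2(c) gives $\rho_2^2=m/\Lambda=\rho^2$, so Theorem 1 applies when $\rho<1$.

When $\rho>1$, we have $d<2m$. Taking $s=d/(2m)$ gives $\Phi\ge d^2/(4m)$, which exceeds the value $d-m$ of the Gaussian policy. □

## 4. Conclusion and Future Work

We have measured how far maximum causal entropy extends beyond perfect recall. In finite and LQG diagrams, the softened Bellman equations certify global optimality while Equation 6 stays positive. Apart from the boundary case, no weaker condition on the same coefficients and reliance sets suffices. The minimax guarantee can fail inside this region, and the Gaussian closed form can fail immediately outside it.

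The test is sharp over the class of diagrams, but it need not be necessary for a particular diagram, and evaluating its coefficients may itself require expensive inference. Efficient bounds on these coefficients for structured diagrams remain to be found, as does the exact threshold of the control problem in each fixed dimension.
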